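# The Characterization and Approximation Order of ReLU Pyramids That Form a Partition of Unity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the norms on the plane for which the constant 1 is a locally finite linear combination of translates of the pyramid $(1-\|x\|)_+$. This happens exactly when the unit ball is a rational Radon polygon. The same condition decides whether positive operators made of $M$ congruent pyramids attain the order $M^{-\alpha/2}$ on Hölder classes. For every other rational polygon, including the square used in the ReLU operators of Chen, Yu, and Li, the best order is exactly $M^{-2\alpha/(4+\alpha)}$. It is attained on a slightly tilted grid.

## 1. Introduction

A feedforward ReLU network with two hidden layers has the form
$$O^T\big(A_2(A_1x+\Theta_1)_++\Theta_2\big)_+, \tag{1}$$
where $t_+=\max\{t,0\}$ acts on each component. In the constructive approach to such networks, the hidden layers compute translates of one bell-shaped kernel, and the output weights are read off from the target function [1, 2]. The accuracy then depends on how nearly the translates add up to a constant. Dividing by their sum, as in [3], removes this error, but the quotient is in general no longer a ReLU network.

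Chen, Yu, and Li [4] took the square pyramid as the kernel and studied, on $Q=[-1,1]^2$, the operators
$$\mathcal N_n(f;x)=\frac{3}{4n}\sum_{k\in\mathbb Z^2,\ \|k\|_\infty\le n+\sqrt n} f\Big(\frac{k}{n+\sqrt n}\Big)\Big(1-\frac{\|nx-k\|_\infty}{\sqrt n}\Big)_+ . \tag{2}$$
These operators do not reproduce constants. To compensate, about $4n$ pyramids overlap at each point. It is natural to ask whether better nodes, better weights, or a different base would make this unnecessary. *Which pyramids form a partition of unity, and how much accuracy do the others lose?*

One example is classical. The pyramid over an affinely regular hexagon is the Courant element [5], whose ReLU realization is discussed in [6]. For a given kernel and a given lattice, the Strang–Fix conditions [7] provide a test. For the indicator function of a polygon, the analogous tiling problem was treated by Bolle [8], Kolountzakis [9], and Liu [10]. Tiling by a positive measure with an atom was used by Lev and Matolcsi [11]. Recently, Nguyen et al. [12] obtained $L^p$ rates for combinations of $\ell^1$ pyramids with arbitrary sizes and signs. We have found no classification of the possible bases, and no sharp uniform rate for positive operators of type (2).

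The purpose of this paper is to supply both. The answer involves the curves introduced by Radon [13], which bound the unit balls for which Birkhoff orthogonality is symmetric [14].

Section 2 states the results, Section 3 proves them, and Section 4 contains examples and discussion.

## 2. Pyramid Operators and Their Approximation Properties

Let $\|\cdot\|$ be any norm on $\mathbb R^2$, with unit ball $K$ of area $|K|$. Put
$$\sigma(x)=\sigma_K(x)=(1-\|x\|)_+,\qquad\text{so that }\int\sigma=|K|/3 .$$
We write $|x|$ for the Euclidean norm, $B_R=\{|x|\le R\}$, and $[x,y]=x_1y_2-x_2y_1$. The body
$$K^*=\{y:[x,y]\le1\text{ for all }x\in K\}$$
is the polar of $K$ turned through a right angle.

We call $K$ *Radon* if $K^*=cK$ for some $c>0$; see [14, Corollary 1]. We call a polygon *rational* if an invertible linear map takes its vertices into $\mathbb Z^2$. Both properties are invariant under invertible linear maps.

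**Theorem 1.** *The following statements are equivalent.*

(a) *There are a locally finite set $\Lambda\subset\mathbb R^2$ and real numbers $w_\lambda$ with $\sum_{\lambda\in\Lambda}w_\lambda\sigma(x-\lambda)\equiv1$.*

(b) *There is a nonnegative locally finite Borel measure $\mu$, with at least one atom, such that $\sigma*\mu\equiv1$.*

(c) *There is a lattice $\Lambda$ such that, for every affine function $p$,*
$$\frac{3\det\Lambda}{|K|}\sum_{\lambda\in\Lambda}p(\lambda)\sigma(x-\lambda)\equiv p(x).$$

(d) *$K$ is a rational Radon polygon.*

*When they hold, any lattice containing the vertices of $K$ can be used in* (c).

No sign or growth condition is imposed in (a). Condition (b) covers positive weights on dense sets of nodes.

Next consider all operators
$$\mathcal N(f;x)=\sum_{j=1}^M L_j(f)\,\sigma\Big(\frac{x-x_j}{h}\Big), \tag{3}$$
where $h>0$, $x_j\in\mathbb R^2$, and the $L_j$ are positive linear functionals on the bounded continuous functions. This class contains (2) and its Kantorovich-type variants.

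For $0<\alpha\le1$, let $H^\alpha$ consist of the functions on $\mathbb R^2$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^\alpha$. For $1<\alpha\le2$, require instead $|f|\le1$, $|\nabla f|\le1$, and $|\nabla f(x)-\nabla f(y)|\le|x-y|^{\alpha-1}$. Define
$$E_M(K,\alpha)=\inf_{\mathcal N}\ \sup_{f\in H^\alpha}\ \max_{x\in Q}|\mathcal N(f;x)-f(x)|,$$
where the infimum is over all operators (3).

**Theorem 2.** *Let $0<\alpha\le2$.*

(i) *If $K$ is a rational Radon polygon, then $E_M(K,\alpha)\asymp M^{-\alpha/2}$.*

(ii) *For every other $K$, we have $M^{\alpha/2}E_M(K,\alpha)\to\infty$.*

(iii) *If $K$ is a polygon that is not Radon, then $E_M(K,\alpha)\ge cM^{-2\alpha/(4+\alpha)}$. If it is also rational, then*
$$E_M(K,\alpha)\asymp M^{-2\alpha/(4+\alpha)}.$$

*The constants depend only on $K$ and $\alpha$.*

*Remark 3.* The upper bounds are attained by the explicit operators
$$\mathcal N_{\Lambda,h}(f;x)=\frac{3\det\Lambda}{|K|}\sum_{\lambda\in\Lambda}f(h\lambda)\,\sigma\Big(\frac xh-\lambda\Big), \tag{4}$$
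with the terms that vanish on $Q$ omitted. Suppose that $K$ has integer vertices, and identify $\mathbb R^2$ with $\mathbb C$. In (i) we take $\Lambda=\mathbb Z^2$. In (iii) we take
$$\Lambda_q=(q+\mathrm i)^{-1}\mathbb Z[\mathrm i],\qquad q=\lceil h^{-\alpha/4}\rceil ,$$
a square grid tilted by the angle $\arctan(1/q)$. For $\alpha\le1$, samples in $Q$ suffice, since $f$ may be composed with the nearest-point projection onto $Q$.

*Remark 4.* The square is rational but not Radon. The operators (2) have $M\asymp n^2$, so for Lipschitz functions the estimate in [4] is $O(M^{-1/4})$. By Theorem 2, the best order for that kernel is $M^{-2/5}$, whereas a rational Radon base gives $M^{-1/2}$.

*Remark 5.* If $K$ has $2m$ vertices, then $K^*$ is a sum of $m$ segments, so $\|x\|$ is a sum of $m$ absolute values of linear forms. Thus (3) is a network (1) with $2mM$ and $M$ neurons in its hidden layers. It is locally connected, and all pyramids share the same inner weights.

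## 3. Proofs of the Main Results

We differentiate the tiling equation and separate its singularities by direction, as Kolountzakis [9] did for indicator functions. Let $\ell_{p,q}$ denote length measure on the segment from $p$ to $q$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

In polar coordinates write $\|x\|=rg(\theta)$. By convexity, $\kappa=g+g''$ is a finite nonnegative measure on the circle. Let $x(\theta)$ be the point of $\partial K$ in direction $\theta$.

**Lemma 6.** *In the sense of distributions, $\Delta\sigma=\beta-\gamma$. Here $\beta$ is arc length on $\partial K$ with density $|\nabla\|x\||\ge c$, and $\gamma=\int\ell_{0,x(\theta)}\,d\kappa(\theta)$.*

*Proof.* The measure $\Delta\|x\|$ is $dr\,d\kappa(\theta)$. For smooth $\Phi$,
$$\Delta\Phi(\|x\|)=\Phi'(\|x\|)\,\Delta\|x\|+\Phi''(\|x\|)\,|\nabla\|x\||^2 .$$
Let $\Phi$ run through mollifications of $(1-t)_+$. The first term tends to $-\gamma$, and the second tends to $\beta$ by the coarea formula. The density is bounded below because $x\cdot\nabla\|x\|=1$ almost everywhere on $\partial K$. ∎

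Now let $K$ be a polygon with vertices $v_i$, $i\in\mathbb Z/2m\mathbb Z$, in counterclockwise order, so that $v_{i+m}=-v_i$. The vertices of $K^*$, in the same order, are
$$a_i=\frac{v_{i+1}-v_i}{[v_i,v_{i+1}]},\qquad\text{and}\qquad a_i-a_{i-1}=-[a_{i-1},a_i]\,v_i. \tag{5}$$
On the cone spanned by $v_i$ and $v_{i+1}$ we have $\|x\|=[x,a_i]$. Hence
$$\Delta\sigma=\sum_{i=1}^{2m}\Big(|a_i|\,\ell_{v_i,v_{i+1}}-|a_i-a_{i-1}|\,\ell_{0,v_i}\Big)=\sum_{u\in U}\nu_u . \tag{6}$$
Here $U$ contains one unit vector for each unoriented direction that occurs, and $\nu_u$ collects the terms parallel to $u$. Let $\omega_u=\nu_u(\mathbb R^2)$ and $s_i=\delta_{v_i}-\delta_{-v_i}$. Note that $\partial_u\ell_{p,q}=\delta_p-\delta_q$ when $q-p$ is a positive multiple of $u$.

**Lemma 7.** *The polygon $K$ is Radon if and only if $\omega_u=0$ for all $u\in U$. In that case there are an integer $k$ with $2k-1\equiv m\pmod{2m}$ and numbers $\tau_i>0$ with the following properties.*

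(1) *$v_{i+1}-v_i=\tau_iv_{i+k}$, and $[v_i,v_{i+k}]$ is a positive constant.*

(2) *For $u$ parallel to $v_{i+k}$, the measure $\partial_u\nu_u$ is a nonzero multiple of $s_{i+1}-s_i-\tau_is_{i+k}$.*

(3) *Every sequence in a real vector space with $y_{i+m}=-y_i$ and $y_{i+1}-y_i=\tau_iy_{i+k}$ satisfies*
$$\frac{y_{i+1}-y_i}{\tau_i}-\frac{y_i-y_{i-1}}{\tau_{i-1}}=-\tau_{i+k-1}\,y_i . \tag{7}$$

*Proof.* Let $l(u)$ be the length of a side of $K$ parallel to $u$, or $0$ if there is none. Let $d(u)$ be the distance from $0$ to a supporting line of $K$ parallel to $u$. Define $l^*$ and $d^*$ in the same way for $K^*$.

The line through $v_i,v_{i+1}$ is at distance $1/|a_i|$ from $0$, and the line through $a_{i-1},a_i$ is at distance $1/|v_i|$. So (6) gives
$$\omega_u=2\Big(\frac{l(u)}{d(u)}-\frac{l^*(u)}{d^*(u)}\Big). \tag{8}$$
This vanishes if $K^*=cK$.

The converse is a planar case of Lutwak's uniqueness argument for the $L_p$ Minkowski problem [15], with $p=2$. Suppose that $l/d=l^*/d^*=:b$ on $U$. Then $b>0$ on $U$, and the areas and the mixed area are
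$$|K|=\sum_U b\,d^2,\qquad |K^*|=\sum_U b\,(d^*)^2,\qquad V(K,K^*)=\sum_U b\,d\,d^* .$$
Minkowski's inequality states that $V(K,K^*)^2\ge|K||K^*|$. Thus equality holds in the Cauchy–Schwarz inequality, and $d^*=cd$ on $U$. Since $U$ contains all side directions of both polygons, $K^*=cK$.

In this case $a_i=cv_{i+k}$ for a fixed $k$, which gives (1). By (5), the vector $a_i-a_{i-1}=c\tau_{i+k-1}v_{i+2k-1}$ is a negative multiple of $v_i$. Hence $2k-1\equiv m\pmod{2m}$. For $u$ parallel to $v_{i+k}$, the equality $\omega_u=0$ forces
$$\nu_u=|a_i|\big(\ell_{v_i,v_{i+1}}+\ell_{-v_{i+1},-v_i}-\tau_i\,\ell_{-v_{i+k},v_{i+k}}\big),$$
which gives (2). Finally, the left side of (7) equals $y_{i+k}-y_{i+k-1}=\tau_{i+k-1}y_{i+2k-1}=-\tau_{i+k-1}y_i$. ∎

Recurrences of type (7) are studied for general symmetric polygons in [16]. Below, $\hat g(\xi)=\int g(x)e^{-2\pi\mathrm i\xi\cdot x}dx$.

**Lemma 8.** *Let $K$ have integer vertices, and let $\xi\in\mathbb Z^2\setminus\{0\}$. Then*
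$$\hat\sigma(\xi)=\begin{cases}-\omega_u/(4\pi^2|\xi|^2),&\text{if }\xi\perp u\text{ for some }u\in U,\\ 0,&\text{otherwise.}\end{cases} \tag{9}$$
*If $K$ is Radon, then $\hat\sigma(\xi)=0$ and $\nabla\hat\sigma(\xi)=0$.*

*Proof.* All segments in (6) have integer endpoints. If $\xi\cdot u\ne0$, the function $e^{-2\pi\mathrm i\xi\cdot x}$ integrates to zero over each segment of $\nu_u$. If $\xi\cdot u=0$, it equals $1$ on each of them. This proves (9).

Let $K$ be Radon. It remains to show that $\nabla\hat\nu_u(\xi)=0$ for each $u$. If $\xi\cdot u=0$, this gradient is a multiple of $\int x\,d\nu_u$, which vanishes by symmetry. Otherwise, Lemma 7(2) shows that for $\eta$ near $\xi$, the function $\hat\nu_u(\eta)$ is a smooth multiple of
$$\sin(2\pi\eta\cdot v_{i+1})-\sin(2\pi\eta\cdot v_i)-\tau_i\sin(2\pi\eta\cdot v_{i+k}).$$
At $\xi$ this expression vanishes, and its gradient is $2\pi(v_{i+1}-v_i-\tau_iv_{i+k})=0$. ∎

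*Proof of Theorem 1.* Assume (d), and map a lattice containing the vertices linearly onto $\mathbb Z^2$. By Lemma 8, the continuous periodic functions $\sum_\lambda\sigma(x-\lambda)$ and $\sum_\lambda(x-\lambda)\sigma(x-\lambda)$ have no nonconstant Fourier terms. They therefore equal $|K|/3$ and $0$, which is (c). Clearly (c) implies (a) and (b).

Now assume (a) or (b). In case (a), put $\mu=\sum w_\lambda\delta_\lambda$. After a translation, $\mu\{0\}\ne0$. In both cases $\mu*\Delta\sigma=0$. In case (b) we also have $\mu(x+K/2)\le2$ for all $x$, so
$$\mu(B_R)\le CR^2\qquad(R\ge1). \tag{10}$$

*Step 1: $K$ is a polygon.* Call a maximal nondegenerate segment in $\partial K$ a side. There are at most countably many sides.

For $\lambda\ne0$, the set $\partial K\cap(\partial K+\lambda)$ is covered by finitely many points and sides. Indeed, each of its points lies on a side parallel to $\lambda$, or is an endpoint of a chord parallel to $\lambda$ of length $|\lambda|$. The chord length is a sum of two concave functions of the transverse coordinate. So it takes the value $|\lambda|$ either at most twice, or exactly on an interval where both functions are affine.

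In case (a), let $Z$ be the union of these points and sides over the finitely many nonzero $\lambda\in\Lambda\cap2K$. In case (b), let $Z=\emptyset$. From $\mu*\beta=\mu*\gamma$ we get, for every Borel set $E\subset\partial K\setminus Z$,
$$|\mu\{0\}|\,\beta(E)\le\int_{2K}\gamma(E-y)\,d|\mu|(y). \tag{11}$$

First let $E$ consist of the points of $\partial K\setminus Z$ that lie on no side. It meets each line in at most two points, so the right side of (11) is zero. Hence $E$ has zero length.

Next let $E=e\setminus Z$, where $e\not\subset Z$ is a side with direction $\theta$. Then $\gamma(E-y)\le\kappa\{\theta,\theta+\pi\}\cdot\operatorname{length}(e)$. So (11) gives $\kappa\{\theta,\theta+\pi\}\ge c$, with $c$ independent of $e$. Since $\kappa$ is finite, there are finitely many sides. They cover $\partial K$ up to zero length, so $K$ is a polygon.

*Step 2: $K$ is Radon.* Fix $u\in U$. Let $\mu_u$ be the restriction of $\mu$ to the countably many lines parallel to $u$ that have positive $|\mu|$-measure. It has the same atoms as $\mu$.

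The measure $\mu_u*\nu_u$ is carried by countably many lines parallel to $u$. On the other hand, $|\mu-\mu_u|*|\nu_u|$ and $|\mu|*|\nu_{u'}|$, for $u'\ne u$, give zero mass to every line parallel to $u$. Hence (6) yields
$$\mu_u*\nu_u=0. \tag{12}$$
In case (a), $\mu_u=\mu$, and convolving (12) with $\sigma$ gives $\omega_u=0$. In case (b), integrating $e^{-t|x|}$ against (12) gives
$$0=\big(\omega_u+O(t)\big)\int e^{-t|x|}\,d\mu_u(x)\qquad(t\to0^+).$$
The integral is positive, and it is finite by (10). So again $\omega_u=0$.

By Lemma 7, $K$ is Radon. Differentiating (12) along $u$ and taking atoms, we also obtain
$$\big(\mu*(s_{i+1}-s_i-\tau_is_{i+k})\big)\{x\}=0\qquad\text{for all }i\text{ and }x. \tag{13}$$

*Step 3: $K$ is rational in case* (b). If all $\tau_i$ are rational, then (7) puts every vertex in $\mathbb Qv_1+\mathbb Qv_2$, and we are done.

Suppose that $\tau=\tau_i$ is irrational. The linear map $T:\mathbb R^3\to\mathbb R^2$,
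$$Tz=z_1v_{i+1}+z_2v_i+z_3v_{i+k},$$
has kernel $\mathbb R(1,-1,-\tau)$, so it is injective on $\mathbb Z^3$. Put $W(z)=\mu\{Tz\}\ge0$ for $z\in\mathbb Z^3$. Let $D_j$ be the central difference with steps $\pm1$ in the $j$th coordinate, and let $D=D_1-D_2-\tau D_3$. Then (13) says that $DW=0$.

Choose $0\le\psi\in C_c^\infty(\mathbb R^2)$ with $\psi(0)=1$. For $R\ge1$, put
$$\Psi_R(z)=\psi(Tz/R)\arctan(z_1/R).$$
The first factor is constant along the kernel of $T$, so Taylor's formula gives
$$D\Psi_R(z)=\frac2R\cdot\frac{\psi(Tz/R)}{1+z_1^2/R^2}+O(R^{-3}).$$
All terms vanish unless $|Tz|\le CR$, and by (10) the sum of $W$ over that set is $O(R^2)$. Summation by parts gives $\sum W\,D\Psi_R=0$, whence
$$\sum_{z\in\mathbb Z^3}W(z)\,\frac{\psi(Tz/R)}{1+z_1^2/R^2}\le C .$$
By Fatou's lemma, $W\in\ell^1(\mathbb Z^3)$. Its Fourier series $\hat W$ is continuous and satisfies $(\sin\theta_1-\sin\theta_2-\tau\sin\theta_3)\hat W(\theta)=0$. So $W=0$, contradicting $W(0)>0$.

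*Step 4: $K$ is rational in case* (a). Let $G\cong\mathbb Z^r$ be the group generated by the vertices. We must show that $r=2$.

Let $A$ be the convolution algebra $\mathbb C[G]$ modulo the ideal of elements that annihilate $\mu$. Write $\dim A$ for its Krull dimension. By Noether normalization, the elements $\delta_g$ with $g$ of word length at most $R$ span a subspace of $A$ of dimension $O(R^{\dim A})$.

There are at least $cR^r$ elements of $G$ of word length at most $R/2$, and they lie in $B_{CR}$. Take differences within a unit square containing the most of them. This gives at least $cR^{r-2}$ elements $g\in B_2$ of word length at most $R$. For each of these, the restriction of $\delta_g*\mu$ to $B_2$ has at most $\#(\Lambda\cap B_4)$ atoms, one of which is at $g$. The supports of a basis chosen among these restrictions must cover all such $g$. Their span thus has dimension at least $cR^{r-2}$, and
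$$r-2\le\dim A. \tag{14}$$

Write $v_i=P_i(v_1,v_2)$, where $P_1,\dots,P_m$ are pairwise nonproportional real linear forms. By (13) and (7), we have $s_i=P_i(s_1,s_2)$ in $A$. Hence $A$ is a quotient of
$$\mathcal B=\mathbb C[X,Y,z_1,\dots,z_m]\big/\big(z_i^2-P_i(X,Y)z_i-1:\ 1\le i\le m\big)$$
under $X\mapsto s_1$, $Y\mapsto s_2$, $z_i\mapsto\delta_{v_i}$. Note that $z_i$ has the inverse $z_i-P_i$ in $\mathcal B$.

The algebra $\mathcal B$ is free of rank $2^m$ over $\mathbb C[X,Y]$. The discriminants $P_i^2+4$ are squarefree and pairwise coprime, so their square roots generate a field of degree $2^m$ over $\mathbb C(X,Y)$. Therefore $\mathcal B$ is a domain of dimension $2$.

We claim that $r\le3$. If $r=m$, this follows from (14), because $m$ is odd. If $r<m$, there is an integer relation $\sum_{j=1}^m n_jv_j=0$ with some $n_i\ne0$, so $\prod z_j^{n_j}-1$ maps to zero in $A$. This element is nonzero in $\mathcal B$. Otherwise, the automorphism that sends $z_i$ to $-1/z_i$ and fixes the other generators would give $z_i^{2n_i}=\pm1$, making $z_i$, and hence $P_i$, constant. Thus $\dim A\le1$, and (14) proves the claim.

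Finally, put $e_j=v_{jk}$. Since $\gcd(k,m)=1$, any $m$ consecutive $e_j$ list all vertices up to sign. Since $[e_j,e_{j+1}]$ is constant,
$$e_{j+1}+e_{j-1}=t_je_j$$
for an $m$-periodic real sequence $t_j$. If $t_j$ is irrational, then $G\cap\mathbb Re_j$ has rank at least $2$. As $r\le3$, this happens for at most one residue class modulo $m$. So for some $j$, the numbers $t_{j+1},\dots,t_{j+m-1}$ are rational. All vertices then lie in $\mathbb Qe_j+\mathbb Qe_{j+1}$, which proves (d). ∎

For Theorem 2 we need two more lemmas. Together they show that, for a rational polygon that is not Radon, $N$ overlapping pyramids reproduce constants with best accuracy of order $N^{-2}$.

**Lemma 9.** *Let $K$ have integer vertices, let $q\ge1$ be an integer, and put $w=3/(|K|(q^2+1))$. Then, uniformly in $x$,*
$$\Big|w\sum_{\lambda\in\Lambda_q}\sigma(x-\lambda)-1\Big|\le\frac C{q^4},\qquad\Big|w\sum_{\lambda\in\Lambda_q}(x-\lambda)\sigma(x-\lambda)\Big|\le\frac C{q^2}.$$

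*Proof.* The dual lattice is $\Lambda_q^*=(q-\mathrm i)\mathbb Z[\mathrm i]\subset\mathbb Z^2$, so (9) applies to all its nonzero points. Let $z_u$ be a primitive integer vector orthogonal to $u$. If $jz_u\in\Lambda_q^*$ with $j\in\mathbb Z$, then
$$j|z_u|^2\in(q-\mathrm i)\mathbb Z[\mathrm i]\cap\mathbb Z=(q^2+1)\mathbb Z .$$
Hence $|jz_u|$ is an integer multiple of $(q^2+1)/|z_u|$, and
$$\sum_{\xi\in\Lambda_q^*\setminus\{0\}}|\hat\sigma(\xi)|\le\frac{1}{12(q^2+1)^2}\sum_{u\in U}|\omega_u||z_u|^2 .$$
The first estimate follows by Poisson summation.

The second sum is, up to a fixed factor, the midpoint rule for $\int y\sigma(y)\,dy=0$ on squares of side comparable to $1/q$. The integrand is Lipschitz, so each of the $O(q)$ squares meeting a segment of (6) contributes an error $O(q^{-3})$. On each of the other $O(q^2)$ squares meeting $K$, the integrand is quadratic and the error is $O(q^{-4})$. ∎

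**Lemma 10.** *Let $K\subset B_1$ be a polygon that is not Radon. Let $\mu\ge0$ be a finite measure whose restriction to $B_4$ is carried by at most $N$ points, where $N\ge1$. Then*
$$\varepsilon:=\max_{B_4}|\sigma*\mu-1|\ge cN^{-2},$$
*with $c$ depending only on $K$.*

*Proof.* We may assume $\varepsilon\le1$, and then $\mu(B_4)\le C$. By Lemma 7, there is $u\in U$ with $\omega_u\ne0$. Put $p=\#U-1$ and $P=\prod_{u'\in U\setminus\{u\}}\partial_{u'}$.

The symbol of $P$ is not divisible by that of $\partial_u$. So every derivative $\partial^\iota$ of order $p$ is a constant multiple of $P$ modulo $\partial_u$. Also, $P\nu_u=P\Delta\sigma-\sum_{u'\ne u}P\nu_{u'}$. Therefore
$$\partial^\iota\nu_u=c_\iota P\Delta\sigma+\sum_{u'\in U}R_{\iota,u'}\,\partial_{u'}\nu_{u'}, \tag{15}$$
where the $R_{\iota,u'}$ are homogeneous differential operators of order $p-1$ with constant coefficients. Each $\partial_{u'}\nu_{u'}$ is a finite measure.

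Write $g_t(x)=t^{-2}g(x/t)$. Fix a smooth $\phi$ supported in the open unit disc, with integral $1$ and vanishing moments of orders $1,\dots,p-1$. All moments of $\phi-\phi_2$ of order less than $p$ vanish. By repeated integration,
$$\phi-\phi_2=\sum_{|\iota|=p}\partial^\iota\psi^\iota,\qquad\psi^\iota\in C_c^\infty\big((-2,2)^2\big).$$
Put $a=\sum c_\iota P\Delta\psi^\iota$ and $b^{u'}=\sum R_{\iota,u'}\psi^\iota$. Then $\int a=0$, and (15) gives
$$\nu_u*(\phi_t-\phi_{2t})=t^{-2}\,\sigma*a_t+t\sum_{u'\in U}(\partial_{u'}\nu_{u'})*b^{u'}_t .$$
Let $\rho^{(t)}=\mu*\nu_u*\phi_t$. Convolving the last identity with $\mu$, we get
$$\|\rho^{(t)}-\rho^{(2t)}\|_{L^1(B_1)}\le C(\varepsilon t^{-2}+t),\qquad0<t\le\tfrac12. \tag{16}$$

Now let $t<\eta\le1$ be powers of $2$. Within $B_1$, the function $\rho^{(t)}$ vanishes outside the $t$-neighborhood $S$ of at most $3N$ segments, and $S$ has area at most $CNt$. Moreover, $|\rho^{(\eta)}|\le C\eta^{-2}$ on $B_1$, and $(\sigma*\rho^{(t)})(0)=\omega_u+O(\varepsilon)$. Summing (16) over the scales from $t$ to $\eta/2$, we obtain
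$$|\omega_u|-C\varepsilon\le\int_{S\cap B_1}|\rho^{(t)}|\le C\big(\varepsilon t^{-2}+\eta+Nt\eta^{-2}\big).$$
Fix $\eta$ with $C\eta\le|\omega_u|/4$. Then choose $t\asymp1/N$ with $t<\eta$ and $CNt\eta^{-2}\le|\omega_u|/4$. It follows that $\varepsilon\ge ct^2\ge cN^{-2}$. ∎

*Proof of Theorem 2.* We begin with the upper bounds, and let $0<h\le1$.

In (i), take $\Lambda$ as in Theorem 1(c). The operator (4) is positive and reproduces affine functions, and its value at $x$ uses only samples within distance $Ch$ of $x$. Its error on $H^\alpha$ is thus $O(h^\alpha)$, and it has $O(h^{-2})$ terms.

In (iii), take $\Lambda=\Lambda_q$ in linear coordinates in which $K$ has integer vertices. By Lemma 9 and Taylor's formula, the error is at most $C(q^{-4}+hq^{-2}+h^\alpha)$. For $q=\lceil h^{-\alpha/4}\rceil$ this is $O(h^\alpha)$, since $\alpha\le2$. The number of terms is $O(q^2h^{-2})=O(h^{-(4+\alpha)/2})$. Choosing $h$ in terms of $M$ gives both upper bounds.

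For the lower bounds, rescale so that $K\subset B_1$. Consider any operator (3) whose error on $H^\alpha$ is $\varepsilon<1$.

Choose a finite symmetric set $F\subset\partial K$ such that every point of $\partial K$ is within $\|\cdot\|$-distance $1$ of $F$. Then
$$\sigma(y)\le\sum_{z\in F}\sigma(y+tz)\qquad(y\in\mathbb R^2,\ 0<t\le\tfrac14). \tag{17}$$
Indeed, if $\|y\|\ge t$, a point $z\in F$ within distance $1$ of $-y/\|y\|$ satisfies $\|y+tz\|\le\|y\|$. If $\|y\|<t$, every term on the right is at least $1/2$.

Let $\varrho=\min\{h,1\}/4$, and fix a smooth $g\ge0$ supported in $K$ with $g(0)=1$. For small $c$, the function $f(x)=c\varrho^\alpha g(x/\varrho)$ belongs to $H^\alpha$. Positivity and (17) give
$$c\varrho^\alpha-\varepsilon\le\mathcal N(f;0)\le\sum_{z\in F}\mathcal N(f;\varrho z)\le\varepsilon\,\#F .$$
Hence
$$\varepsilon\ge c\min\{h,1\}^\alpha . \tag{18}$$
Since $\mathcal N(1;x)>0$ on $Q$, the supports of the pyramids cover $Q$, so $Mh^2\ge c$. With (18), this completes (i).

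If $h$ is smaller than an absolute constant, then $[-\frac12,\frac12]^2$ contains at least $ch^{-2}$ disjoint discs of radius $4h$. One of them, with center $y$, contains at most $CMh^2$ nodes. The measure
$$\mu=\sum_jL_j(1)\,\delta_{(x_j-y)/h} \tag{19}$$
then has at most $CMh^2$ atoms in $B_4$, and $|\sigma*\mu-1|\le\varepsilon$ on $B_{1/(2h)}$.

In (iii), Lemma 10 gives $\varepsilon\ge c(Mh^2)^{-2}$. Together with (18), this yields $\varepsilon^{4+\alpha}\ge cM^{-2\alpha}$. If $h$ is not small, (18) alone suffices.

For (ii), suppose that $\varepsilon\le CM^{-\alpha/2}$ for a sequence of operators with $M\to\infty$. By (18), $h\to0$ and $Mh^2$ stays bounded. The measures (19) are locally uniformly bounded, so a subsequence converges vaguely to some $\mu_\infty\ge0$ with $\sigma*\mu_\infty\equiv1$. In the interior of $B_4$, the limit has finite support. It is nonzero there because $(\sigma*\mu_\infty)(0)=1$. Thus Theorem 1(b) holds, and $K$ is a rational Radon polygon. ∎

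## 4. Examples and Some Discussions

**The square.** For $K=[-1,1]^2$, formula (8) gives $\omega_u=4$ for the two axes and $\omega_u=-4$ for the two diagonals. Let $b$ be the $1$-periodic function equal to $t^2-t+\frac16$ on $[0,1]$. For $n=q^2$ and $x\in Q$, (9) gives the exact error of (2) on constants:
$$\mathcal N_n(1;x)-1=\frac3{4n}\Big(b(nx_1+nx_2)+b(nx_1-nx_2)-2b(nx_1)-2b(nx_2)\Big).$$
Related expansions for sums over integer polygons appear in [17]. At the origin this error is $-1/(4q^2)$. On the tilted grid $\Lambda_q$ with $q$ even, it is $-1/(4(q^2+1)^2)$. For $q=10$, a grid that is one percent denser reduces its size from $1/400$ to $1/40804$.

**Exact kernels other than the hexagon.** For $0<s<1$, let $K_s$ be the decagon with vertices
$$\pm(1,0),\quad\pm\tfrac1{1+s}(1,1),\quad\pm(0,1),\quad\pm(-s,1),\quad\pm(-1,s).$$
By (5), $K_s^*=K_s$. Its pyramid therefore forms a partition of unity if and only if $s$ is rational. The polygon $6K_{1/2}$ has integer vertices and area $111$. Its pyramid is
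$$\sigma(x)=\Big(1-\frac{|x_1|+|x_2|+|x_1-x_2|}{24}-\frac{|2x_1+x_2|+|x_1+2x_2|}{36}\Big)_+,$$
and Theorem 1 gives $\sum_{k\in\mathbb Z^2}\sigma(x-k)\equiv37$.

Among the regular $2m$-gons only the hexagon works, since rationality requires $\cos(\pi/m)\in\mathbb Q$. The circular cone also fails, but it is a uniform limit of exact kernels. To see this, follow Radon's construction [13, 14]. Inscribe a broken line with rational vertices in the quarter circle from $(1,0)$ to $(0,1)$. In the second quadrant, use the tangents at the same points turned through a right angle. Central symmetry completes a rational polygon with $K^*=K$.

**The role of the common size.** For any $K$ with integer vertices, (9) gives $4\hat\sigma(2\xi)=\hat\sigma(\xi)$ on $\mathbb Z^2\setminus\{0\}$. So the integer translates of the nonnegative function $\sigma(x/2)-\sigma(x)$ sum to $|K|$. With two sizes and coefficients of both signs, every rational polygon thus attains the uniform order $M^{-\alpha/2}$ for $\alpha\le1$. This is a planar uniform-norm counterpart of the $L^p$ rate in [12, Theorem 2.9]. It also shows that the lower bounds in Theorem 2 concern the class (3), and not arbitrary ReLU networks.

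**Higher dimensions.** The formula $\|(x,z)\|'=\max\{\|x\|,\frac12\|x\|+|z|\}$ defines a norm with one more variable. The value $(1-\|(x,z)\|')_+$ is the length of
$$\big[z-\tfrac12,\,z+\tfrac12\big]\cap\big[-\tfrac12\sigma(x),\,\tfrac12\sigma(x)\big],$$
so its integer translates in $z$ sum to $\sigma(x)$. By iteration, each rational Radon polygon gives an exact kernel in every dimension $d\ge3$.

We have not classified the exact kernels for $d\ge3$. The exact order of $E_M(K,\alpha)$ also remains open when $K$ is not a rational polygon.
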